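\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Generalized Nash Equilibrium Seeking with Distributive Constraints: How Many Constraints Must an Agent Store?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $N$-coalition game with distributive constraints, each agent knows only some of the shared constraints. This paper determines how much constraint information an agent must store to reach the variational equilibrium without global coordination. The number of constraint holders and their overlaps are unknown, contacts may be arbitrarily irregular, and the algorithm must work from any state whose stored inequalities are valid. For a game with a strongly convex potential, one stored halfspace suffices at every accuracy $\eps$. For strongly monotone games with condition number $\kappa$, we prove that $\Theta(\kappa\log(1/\eps))$ halfspaces are necessary and sufficient in the worst case. For monotone games the answer is $\Theta(1/\eps)$. Storage must therefore be as large as the iteration count of an optimal centralized first-order method. The lower bounds allow arbitrary aggregation of constraints and unlimited auxiliary variables. We also classify individual smooth strongly monotone games in dimension at least three. One halfspace suffices if the pseudo-gradient satisfies the Frobenius integrability condition. Otherwise $\Theta(\log(1/\eps))$ are needed, and exact convergence with bounded storage is impossible.
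\end{abstract}

\section{Introduction}

In an $N$-coalition game, each player is a team of networked agents that jointly minimize the sum of their costs \cite{ye,zeng}. The case of one coalition is distributed optimization. Sun and Hu \cite{sun} introduced \emph{distributive constraints} into this model: the shared constraints are divided among the agents, so that each agent handles less constraint information. Their algorithms reach the variational equilibrium (VE), which is a particular generalized Nash equilibrium (GNE). They require a fixed graph, prescribed initial values, the size of each coalition, and the number of agents holding each constraint. It is natural to ask how far the burden on an agent can be reduced without this coordination.

For optimization, very little storage is needed. In constraints consensus \cite{nb} and cutting-plane consensus \cite{bna}, agents pass a few inequalities over a time-varying digraph and discard those that do not bind. Duplicates are harmless, and the number of stored inequalities does not depend on the accuracy. Aggregation reduces the number further \cite{haug,oustry}. The proofs rest on an objective value that never decreases, and a general game has no such value. It is known that exchanging constraints can then cycle \cite{violator}. This does not exclude a better rule that keeps a few additional inequalities.

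Recent GNE algorithms remove other forms of coordination. Multiplier exchange is avoided for linear equality constraints in \cite{yin}, and multipliers are avoided altogether in \cite{tlb,th}. Asynchronous updates on a fixed graph are studied in \cite{cenedese}. To our knowledge, no lower bound separating games from optimization in the number of stored constraints has been given.

This paper settles the storage question in a model that abstracts the constraint-passing algorithms above. Its contributions are the following.

1) We give an algorithm for distributive constraints that needs no multiplicities, no count of the constraint holders, and no bound on the time between contacts. It stores $O(\kappa\log(1/\eps))$ halfspaces for strongly monotone games and $O(1/\eps)$ for monotone games (Theorem~\ref{t:upper}). For strongly convex potential games one halfspace suffices (Theorem~\ref{t:one}). These algorithms are assembled from classical parts.

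2) The main result is that both orders are optimal (Theorem~\ref{t:lower}), already for quadratic games between two coalitions with affine shared constraints. They coincide with the optimal iteration counts of centralized first-order methods \cite{nem,ox,zhz}. Our bounds do not follow from those results, since the agents may know the entire game and have unlimited computing power.

3) We prove a dichotomy for individual games (Theorem~\ref{t:dich}). An arbitrarily small failure of integrability raises the required storage from one halfspace to $\Theta(\log(1/\eps))$.

Section~\ref{s:pre} collects preliminaries, and Section~\ref{s:prob} formulates the problem. Section~\ref{s:upper} presents the algorithms, and Section~\ref{s:lower} the lower bounds. Section~\ref{s:ex} gives an example, and Section~\ref{s:con} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}

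The Euclidean norm is $\|\cdot\|$, the projection onto $C$ is $\mathcal P_C$, and $\conv$ is the convex hull. Sums of sets are Minkowski sums. Halfspaces are closed, and the whole space counts as a halfspace. The Jacobian of $F$ is $\mathcal JF$. We write $\mathbb Z_b$ for the integers modulo $b$.

\subsection{Preliminaries}

A map $F$ is $\mu$-monotone if $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ for all $x,y$. A point $x\in C$ solves $\mathrm{VI}(F,C)$ if $F(x)^T(y-x)\ge0$ for all $y\in C$. For continuous $F$ and nonempty compact convex $C$, a solution exists, and it is unique if $\mu>0$ \cite{fp}.

\begin{lemma}[Extragradient inequality \cite{korp,fp}]\label{l:eg}
Let $F$ be $L$-Lipschitz, $C$ nonempty, closed and convex, and $\gamma=1/(2L)$. For any $u$, let $\bar v=\mathcal P_C[u-\gamma F(u)]$ and $v=\mathcal P_C[u-\gamma F(\bar v)]$. Then, for all $z\in C$,
\[
\tfrac1L F(\bar v)^T(\bar v-z)\le\|u-z\|^2-\|v-z\|^2-\tfrac34\|u-\bar v\|^2 .
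\]
\end{lemma}

\begin{lemma}\label{l:orth}
Let $P\ge2$ and $m\ge4\chi^{-2}\ln P$. Then $\R^m$ contains $P$ unit vectors whose pairwise inner products have absolute value at most $\chi$.
\end{lemma}
\begin{proof}
Take independent uniform vectors in $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-m\chi^2/2}$. There are fewer than $P^2/2$ pairs.
\end{proof}

\section{Problem Formulation}\label{s:prob}

\subsubsection{Game Description}
Coalition $i\in\{1,\dots,N\}$ chooses $x_i$ to minimize $f_i=\sum_jf_{ij}$. The joint action is $x\in\R^M$. In total there are $n$ \emph{decision agents}, at least one per coalition, each with a block of $x$ and a cost $f_{ij}$. A coalition may also contain any finite number of \emph{monitors}, which hold constraints but have no action or cost. The pseudo-gradient is
\[
F(x)=[\nabla_{x_i}f_i(x)]_{i=1}^N=\textstyle\sum_aF_a(x).
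\]
Here the term $F_a$ of decision agent $a=(i,j)$ equals $\nabla_{x_i}f_{ij}$ in block $i$ and zero elsewhere.

Let $\Omega$ be the closed ball of known radius $R$ about the origin. The constraints held by agent $a$ define a closed convex set $C_a\subseteq\Omega$, and the feasible set is $\Delta=\bigcap_aC_a$. The sets may overlap or repeat in any way. A VE is a solution of $\mathrm{VI}(F,\Delta)$.

\subsubsection{Graph Topology}
At step $t=0,1,\dots$, the agents communicate over a digraph $\mathcal G(t)$.

\begin{assumption}\label{a:graph}
The edges that occur infinitely often form a strongly connected digraph.
\end{assumption}

\subsubsection{Game Assumptions}
We fix $\sigma>0$ and assume the following.

\begin{assumption}\label{a:slater}
$\Delta$ contains a ball of radius $\sigma R$.
\end{assumption}

\begin{assumption}\label{a:mono}
$F$ is $L$-Lipschitz and $\mu$-monotone on $\R^M$, with $\mu\ge0$. If $\mu>0$, we write $\kappa=L/\mu$.
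\end{assumption}

\subsubsection{Protocols}
The class of algorithms is as follows.

\begin{definition}\label{d:prot}
In a \emph{protocol with $K$ slots}, the state of an agent consists of $K$ halfspaces of $\R^M$ and an auxiliary variable with values in an arbitrary set. At each step, an agent reads the names, sets $C_a$ and states of itself and its current in-neighbors. Its next state is a function of what it has read. Every new halfspace must contain the intersection of the sets and halfspaces it has read. A decision agent's action is a function of its state.
\end{definition}

The rules may depend on the game, the list of decision agents, $R$, $\sigma$ and the target accuracy. They may not depend on which monitors exist or on constraints that have not been read.

\subsubsection{Objective}
Let $C\subseteq\Omega$ be nonempty, closed and convex. If $\mu>0$, an \emph{$\eps$-solution for $C$} is a point within $\eps R$ of the solution of $\mathrm{VI}(F,C)$. If $\mu=0$, it is a point within $\eps R$ of some $x'\in C$ satisfying
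\begin{equation}\label{e:gap}
F(z)^T(x'-z)\le\eps LR^2\quad\text{for all }z\in C .
\end{equation}

\begin{definition}\label{d:acc}
A protocol is \emph{$\eps$-accurate} if the joint action $x(t)$ is an $\eps$-solution for $\Delta$ for all large $t$. This must hold for all monitors, sets and graphs satisfying Assumptions~\ref{a:graph} and~\ref{a:slater}, and for every initial state whose halfspaces contain $\Delta$. For a given game, $K^*(\eps)$ is the least number of slots of an $\eps$-accurate protocol.
\end{definition}

Our objective is to determine $K^*(\eps)$. By rescaling, we take $R=1$ except in the statement of Theorem~\ref{t:dich}.

\begin{remark}
A slot may hold an original affine constraint, a cutting plane, or any aggregate of these. The auxiliary variable may hold clocks, estimates or multipliers, but its initial value is arbitrary, as in self-stabilization \cite{dolev}. Some restriction of this kind is needed to measure storage, since one correctly initialized real number could encode every constraint ever received.
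\end{remark}

\section{GNE Seeking with Few Stored Constraints}\label{s:upper}

\subsection{Games with a Ranking Function}

A continuous function $U:\Omega\to\R$ is a \emph{ranking function} for a map $G$ if, for $x,x'\in\Omega$,
\[
x'\ne x,\quad G(x)^T(x'-x)\ge0\quad\Longrightarrow\quad U(x')>U(x).
\]
For example, a strongly convex $U$ is a ranking function for $\nabla U$.

\subsubsection{Algorithm Design}
Let $G$ be continuous and $\mu_G$-monotone with $\mu_G>0$, and let $U$ be a ranking function for it. For a halfspace $H\supseteq\Delta$, let $x(H)$ solve $\mathrm{VI}(G,\Omega\cap H)$. Order halfspaces by $U(x(H))$, breaking ties by a fixed total order. Fix a tolerance $\delta>0$.

\begin{algo}[One slot]\label{g:one}
At each step, agent $a$ does the following.
\begin{enumerate}
\item It sets $H$ to the greatest of the halfspaces held by itself and its in-neighbors.
\item If $\dist(x(H),C_a)>\delta$, it finds the solution $x^+$ of $\mathrm{VI}(G,H\cap C_a)$ and replaces $H$ by $\{z:G(x^+)^T(z-x^+)\ge0\}$.
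\item It stores $H$ and outputs $x(H)$.
\end{enumerate}
\end{algo}

Step 2 is the aggregation idea of Haugazeau \cite{haug}. The use of an increasing value to obtain agreement follows \cite{nb,bna}.

\subsubsection{Convergence Analysis}
The following lemma is used for both algorithms of this section.

\begin{lemma}\label{l:one}
Let Assumptions~\ref{a:graph} and~\ref{a:slater} hold, and let $\hat x$ solve $\mathrm{VI}(G,\Delta)$. From any initial halfspaces containing $\Delta$, Algorithm~\ref{g:one} reaches a common constant output $x\in\Omega$ in finite time, and
\[
\mu_G\|x-\hat x\|^2\le2\delta\|G(\hat x)\|/\sigma .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{p:one}.
\end{proof}

\begin{theorem}\label{t:one}
If $\mu>0$ and $F$ has a ranking function, then $K^*(\eps)\le1$ for every $\eps>0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:one} with $G=F$ and $2\delta\max_\Omega\|F\|\le\sigma\mu\eps^2$. Each decision agent plays its own block of its output.
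\end{proof}

\subsection{General Monotone Games}

\subsubsection{Algorithm Design}
We give each projection of the extragradient method its own slot and run all slots at the same time. Let $K=2T$ and $\gamma=1/(2L)$. For every slot $k$ and decision agent $a'$, each agent keeps an auxiliary \emph{record} $(c,\phi)\in\mathbb N\times\R^M$. It consists of a version number and a reported value of $F_{a'}$. Records are ordered lexicographically, a device from link-state routing \cite{perlman}.

\begin{algo}[One slot per projection]\label{g:cascade}
At each step, agent $a$ sets $u_0=0$ and does the following for $k=1,\dots,K$ in order.
\begin{enumerate}
\item For each $a'$, it adopts the greatest record for $(k,a')$ held by itself or an in-neighbor.
\item If $a$ is a decision agent and its record $(c,\phi)$ for $(k,a)$ has $\phi\ne F_a(u_{k-1})$, it replaces that record by $(c+1,F_a(u_{k-1}))$.
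\item It sets $y_k=u_{k'}-\gamma\Phi_k$. Here $k'$ is the largest even integer below $k$, and $\Phi_k$ is the sum of the vectors in its records for slot $k$.
\item It performs one step of Algorithm~\ref{g:one} on slot $k$, with $G(x)=x-y_k$ and $U(x)=\|x-y_k\|^2$. The output is $u_k$.
\end{enumerate}
A decision agent plays its block of $u_K$ if $\mu>0$, and its block of $(u_1+u_3+\dots+u_{K-1})/T$ if $\mu=0$.
\end{algo}

\textbf{Information Exchange of Algorithm~\ref{g:cascade}}:

1) An agent uses only its own set and cost gradient, the list of decision agents, and the constants $T,\gamma,\delta$.

2) It sends $K$ halfspaces and $nK$ records, whatever the number of constraints and monitors. Records also pass between coalitions.

\subsubsection{Convergence Analysis}
Let $B=2+\gamma\max_\Omega\|F\|$.

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a:mono} hold and let $0<\eps<1$. Choose $\delta=\sigma\eta^2/(2B)$, where
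\[
\begin{array}{lll}
T=\lceil6\kappa\ln(2/\eps)\rceil,&\eta=\eps/(22\kappa),&\text{if }\mu>0,\\[2pt]
T=\lceil2/\eps\rceil,&\eta=\eps/16,&\text{if }\mu=0 .
\end{array}
\]
Then Algorithm~\ref{g:cascade} is $\eps$-accurate, and all states stop changing in finite time. In particular, $K^*(\eps)\le2T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\section{Lower Bounds on the Number of Stored Constraints}\label{s:lower}

Algorithm~\ref{g:cascade} never reuses the slot of an earlier iteration. This section shows that, in the worst case, no protocol can save more than a constant factor. Throughout, let
\[
s(x,y)=F(x)^T(y-x),
\]
which is affine in $y$.

\subsection{Nested Cycles of Constraints}

The idea is to arrange constraints in cycles within cycles. To escape a cycle, the agents must remember something about its earlier members. They must do so while their slots are already occupied by the inner cycles.

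Fix integers $b\ge3$ and $d\ge1$. Consider the tree whose nodes are the words of length at most $d$ over $\mathbb Z_b$. The root is the empty word, and the leaves are the words of length $d$. A leaf is \emph{below} each of its prefixes, including itself. For a nonempty word $v$, let $v+j$ be obtained by adding $j$ to its last letter modulo $b$.

Choose a point $x_h\in\Omega$ for each leaf $h$, a number $\alpha\in(0,1)$, and a polytope $Z\subseteq\Omega$ containing a ball of radius $\sigma$. Let $X_v=\conv\{x_h:h\text{ below }v\}$. For nonempty $v$ and $m\ge1$, put
\begin{equation}\label{e:D}
D_v^m=(1-\alpha)\sum_{j=0}^{m-1}\alpha^jX_{v+j}+\alpha^mX_{v+m}.
\end{equation}
Let $D_v$ be the closed convex hull of $\bigcup_{m\ge1}D_v^m$. Finally, define
\[
P_h=\conv\Big(\{x_h\}\cup Z\cup\bigcup_vD_v\Big),\qquad
\Delta_v=\bigcap_{h\text{ below }v}P_h ,
\]
where the union runs over the nonempty prefixes $v$ of $h$. The sets $P_h$ will be held by monitors.

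A halfspace is \emph{safe} for a node $v$ if it contains $P_h$ for every leaf $h$ below $v$. It \emph{splits} $v$ if it contains $P_h$ for some, but not all, of these leaves.

\begin{lemma}\label{l:geo}
Each $P_h$ is a polytope with $Z\subseteq P_h\subseteq\Omega$. A halfspace that splits a nonempty word $v$ is safe for $v+1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{p:geo}.
\end{proof}

\begin{lemma}\label{l:adv}
Suppose that every non-leaf node $v$ has a leaf $h$ below it such that no point is an $\eps$-solution for both $P_h$ and $\Delta_v$. Then $K^*(\eps)\ge d/n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{p:adv}.
\end{proof}

When $\mu>0$, the hypothesis of Lemma~\ref{l:adv} follows from two conditions:
\begin{enumerate}
\item[(C1)] For every leaf $h$, $s(x_h,\cdot)\ge0$ on $P_h$.
\item[(C2)] Every non-leaf node has leaves $g,h$ below it with $\|x_g-x_h\|>4\eps$.
\end{enumerate}
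Indeed, (C1) says that $x_h$ solves $\mathrm{VI}(F,P_h)$. By (C2), one of $x_g,x_h$ is more than $2\eps$ from the solution of $\mathrm{VI}(F,\Delta_v)$.

\subsection{Optimality of Algorithm~\ref{g:cascade}}

\begin{theorem}\label{t:lower}
Let $\sigma\le1/8$. There are quadratic games with two coalitions and one decision agent per coalition, as follows.
\begin{enumerate}
\item For every $\kappa\ge3840$ and $0<\eps<1/16$, there is a game with $L/\mu=\kappa$ and $M=O(\kappa^4\ln^2(1/\eps))$ for which
\[
K^*(\eps)\ge\frac{\kappa}{3840}\ln\frac1{16\eps}.
\]
\item For every $0<\eps\le10^{-6}$, there is a game with $\mu=0$ and $M=O(\eps^{-4})$ for which
\[
K^*(\eps)\ge10^{-6}/\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{p:lower}.
\end{proof}

Together with Theorem~\ref{t:upper}, this gives the worst-case orders $\Theta(\kappa\log(1/\eps))$ and $\Theta(1/\eps)$ for large $\kappa$ and small $\eps$. The constants have not been optimized.

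\subsection{A Dichotomy for Individual Games}

Call $F$ \emph{integrable at} a point $x$ with $F(x)\ne0$ if
\[
w^T\big(\mathcal JF(x)-\mathcal JF(x)^T\big)u=0\quad\text{for all }u,w\perp F(x).
\]
This is the Frobenius condition for the hyperplanes $F(x)^\perp$. The relation between its failure and cycles of choices is classical in consumer theory \cite{hr}.

\begin{theorem}\label{t:dich}
Let $M\ge3$, and let $F$ be smooth and satisfy Assumption~\ref{a:mono} with $\mu>0$.
\begin{enumerate}
\item If $F$ is integrable wherever it is nonzero, then $K^*(\eps)\le1$ for all $R$, $\sigma$ and $\eps>0$.
\item Otherwise, for every sufficiently large $R$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,
\[
K^*(\eps)=\Theta(\log(1/\eps))\quad\text{as }\eps\to0 .
\]
In particular, no protocol with finitely many slots achieves convergence to the exact VE in all the executions of Definition~\ref{d:acc}.
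\end{enumerate}
If $F(x)=Qx+c$, the first case occurs exactly when $Q=Q^T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{p:dich}.
\end{proof}

\begin{remark}
The lower bounds use only affine shared constraints and undirected graphs. As in \cite{sun}, every coalition holds all the constraints, and it is connected by its recurrent edges. The proof does use the three features of our model: unknown monitors, unbounded times between contacts, and arbitrary initial auxiliary variables. It therefore does not conflict with \cite{sun}. The number of monitors is $Nb^d$, so the forced storage is logarithmic in the size of the network.
\end{remark}

\section{Illustrative Example}\label{s:ex}

The following example shows a single cycle and can be checked by hand. Coalition 1 chooses $x_1$, and coalition 2 chooses $(x_2,x_3)$. Their costs are
\[
f_1=\tfrac12x_1^2-2x_1x_2,\qquad f_2=\tfrac12x_2^2+2x_1x_2+\tfrac12x_3^2+x_3 .
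\]
Thus $F(x)=(x_1-2x_2,\;2x_1+x_2,\;x_3+1)$, which is $1$-monotone. Take $R=2$. Four monitors hold one constraint each:
\[
\begin{array}{ll}
H_0:\ x_1+2x_2+x_3\ge1,&H_1:\ -2x_1+x_2+x_3\ge1,\\
H_2:\ -x_1-2x_2+x_3\ge1,&H_3:\ 2x_1-x_2+x_3\ge1 .
\end{array}
\]
The VE is $(0,0,1)$, with all multipliers equal to $1/2$. Under $H_j$ alone, the VE is $z_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2,0)$. Since $s(z_j,z_{j+1})=1$, the VE under $H_j\cap H_{j+1}$ is $z_{j+1}$, and $H_j$ is slack there.

Agents that meet the monitors in cyclic order and keep only binding constraints therefore circle through $z_0,z_1,z_2,z_3$ forever. A few more slots repair this instance. Since $\mathcal JF$ is not symmetric, Theorem~\ref{t:dich} shows that no fixed number of slots repairs all instances of this game.

\section{Conclusions}\label{s:con}

We determined the storage needed to reach a VE from distributive constraints without global coordination. One halfspace suffices for strongly convex potential games. Strongly monotone games need $\Theta(\kappa\log(1/\eps))$ in the worst case, and monotone games need $\Theta(1/\eps)$. For an individual smooth strongly monotone game, integrability decides whether storage stays bounded as the accuracy increases. The sharp dependence on the dimension, when it is small compared with $\kappa$, remains open.

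\begin{thebibliography}{99}
\bibitem{ye} M. Ye, G. Hu, and F. L. Lewis, ``Nash equilibrium seeking for $N$-coalition noncooperative games,'' \emph{Automatica}, vol. 95, 2018.
\bibitem{zeng} X. Zeng, J. Chen, S. Liang, and Y. Hong, ``Generalized Nash equilibrium seeking strategy for distributed nonsmooth multi-cluster game,'' \emph{Automatica}, vol. 103, 2019.
\bibitem{sun} C. Sun and G. Hu, ``Distributed generalized Nash equilibrium seeking of $N$-coalition games with full and distributive constraints,'' arXiv:2109.12515, 2021.
\bibitem{nb} G. Notarstefano and F. Bullo, ``Distributed abstract optimization via constraints consensus: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 10, 2011.
\bibitem{bna} M. B\"urger, G. Notarstefano, and F. Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 2, 2014.
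\bibitem{haug} Y. Haugazeau, \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}, thesis, Universit\'e de Paris, 1968.
\bibitem{oustry} A. Oustry and M. Cerulli, ``Convex semi-infinite programming algorithms with inexact separation oracles,'' \emph{Optim. Lett.}, vol. 19, no. 3, 2025.
\bibitem{violator} B. G\"artner, J. Matou\v sek, L. R\"ust, and P. \v Skovro\v n, ``Violator spaces: Structure and algorithms,'' \emph{Discrete Appl. Math.}, vol. 156, no. 11, 2008.
\bibitem{yin} S.-A. Yin, M. Hong, and N. Elia, ``Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers,'' arXiv:2608.29388, 2026.
\bibitem{tlb} T. Tatarenko, P. Latafat, and A. Bemporad, ``A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints,'' arXiv:2611.10172, 2026.
\bibitem{th} T. Tatarenko and L. Wey Hacker, ``Tikhonov regularization for monotone v-GNE problems with non-linear constraints,'' arXiv:2611.36188, 2026.
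\bibitem{cenedese} C. Cenedese, G. Belgioioso, S. Grammatico, and M. Cao, ``An asynchronous, forward-backward, distributed generalized Nash equilibrium seeking algorithm,'' arXiv:1901.04279, 2019.
\bibitem{nem} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 15, no. 1, 2004.
\bibitem{ox} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{zhz} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{fp} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
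\bibitem{korp} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Matematicheskie Metody}, vol. 12, 1976.
\bibitem{dolev} S. Dolev, \emph{Self-Stabilization}. MIT Press, 2000.
\bibitem{perlman} R. Perlman, ``Fault-tolerant broadcast of routing information,'' \emph{Computer Networks}, vol. 7, no. 6, 1983.
\bibitem{hr} L. Hurwicz and M. K. Richter, ``Ville axioms and consumer theory,'' \emph{Econometrica}, vol. 47, no. 3, 1979.
\bibitem{lee} J. M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd ed. Springer, 2013.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{l:one}}\label{p:one}

The halfspace $H^+$ created in Step 2 contains $H\cap C_a$, because $x^+$ solves $\mathrm{VI}(G,H\cap C_a)$. Hence the algorithm obeys Definition~\ref{d:prot}, and all halfspaces continue to contain $\Delta$. Moreover, $x(H^+)=x^+$ by the definition of $H^+$.

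The pairs $(x,x')\in\Omega^2$ with $G(x)^T(x'-x)\ge0$ and $\|x'-x\|\ge\delta$ form a compact set. On this set, $U(x')-U(x)$ is bounded below by a positive constant. At every replacement, $(x(H),x^+)$ is such a pair. The value $U(x(H))$ of an agent never decreases and is bounded, so only finitely many replacements occur.

After the last replacement, the agents run maximum consensus on finitely many halfspaces. By Assumption~\ref{a:graph}, they reach a common constant $H$. Since no further replacement occurs, $x=x(H)$ is within $\delta$ of every $C_a$.

Let $z^\circ$ be the center of a ball of radius $\sigma$ in $\Delta$, and put $x'=(\sigma x+\delta z^\circ)/(\sigma+\delta)$. For each $a$, write $x=c+e$ with $c\in C_a$ and $\|e\|\le\delta$. Then $x'$ is a convex combination of $c$ and $z^\circ+\sigma e/\delta$, so $x'\in C_a$. Thus $x'\in\Delta$, and $\|x'-x\|\le2\delta/\sigma$.

Since $\hat x\in\Omega\cap H$, we have $G(x)^T(\hat x-x)\ge0$. Since $x'\in\Delta$, we have $G(\hat x)^T(x'-\hat x)\ge0$. Therefore
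\[
\mu_G\|x-\hat x\|^2\le G(\hat x)^T(\hat x-x)\le G(\hat x)^T(x'-x),
\]
and the bound follows. \qed

\subsection{Proof of Theorem~\ref{t:upper}}\label{p:upper}

All stored halfspaces contain $\Delta$ at all times, whatever the values of $y_k$. We show by induction on $k$ that $u_k$ becomes common to all agents and constant. Suppose this already holds for $u_0,\dots,u_{k-1}$.

Fix a decision agent $a$, and consider the greatest record for $(k,a)$ now in the network. Records never decrease at any agent. By Assumption~\ref{a:graph}, $a$ eventually holds a record at least this great, and by Step 2 its vector is $F_a(u_{k-1})$. Only $a$ creates records for $(k,a)$, so this record is then the greatest in the network. It never changes again and spreads to all agents.

From then on, all agents use $y_k=u_{k'}-\gamma F(u_{k-1})$, and $\|y_k-\mathcal P_\Delta[y_k]\|\le B$. By Lemma~\ref{l:one}, slot $k$ stabilizes at a common output $u_k\in\Omega$ with
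\[
\|u_k-\mathcal P_\Delta[y_k]\|\le\eta .
\]
This completes the induction.

Let $\bar v_j,v_j$ be the points of Lemma~\ref{l:eg} for $u=u_{2j}$ and $C=\Delta$. Projections are nonexpansive and $\gamma L=1/2$, so
\[
\|u_{2j+1}-\bar v_j\|\le\eta,\qquad\|u_{2j+2}-v_j\|\le2\eta .
\]

\emph{Case $\mu>0$.} Take $z=x^*$, the VE, in Lemma~\ref{l:eg}. The left side is at least $\|\bar v_j-x^*\|^2/\kappa$, and
\[
\tfrac1\kappa\|\bar v_j-x^*\|^2+\tfrac34\|u_{2j}-\bar v_j\|^2\ge\tfrac3{8\kappa}\|u_{2j}-x^*\|^2 .
\]
Hence $\|u_{2j+2}-x^*\|\le(1-\frac3{16\kappa})\|u_{2j}-x^*\|+2\eta$. As $\|u_0-x^*\|\le1$,
\[
\|u_K-x^*\|\le e^{-3T/(16\kappa)}+32\kappa\eta/3\le\eps .
\]

\emph{Case $\mu=0$.} For $z\in\Delta$, we have $\|u_{2j+2}-z\|^2\le\|v_j-z\|^2+8\eta$. Let $x'\in\Delta$ be the average of $\bar v_0,\dots,\bar v_{T-1}$. Summing Lemma~\ref{l:eg} and using monotonicity gives
\[
F(z)^T(x'-z)\le L(1/T+8\eta)\le L\eps .
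\]
The joint action is within $\eta\le\eps$ of $x'$. \qed

\subsection{Proof of Lemma~\ref{l:geo}}\label{p:geo}

Let $E_v=\frac{1-\alpha}{1-\alpha^b}\sum_{j=0}^{b-1}\alpha^jX_{v+j}$. Then $D_v^{m+b}=(1-\alpha^b)E_v+\alpha^bD_v^m$. It follows that $D_v=\conv(E_v\cup D_v^1\cup\dots\cup D_v^b)$, which is a polytope. Each $D_v$ lies in $X_u$, where $u$ is the parent of $v$. This proves the first assertion.

Definition \eqref{e:D} also gives
\begin{equation}\label{e:mix}
(1-\alpha)z+\alpha y\in D_v\quad\text{for }z\in X_v,\ y\in X_{v+1}\cup D_{v+1}.
\end{equation}
Let $A$ be the union of $Z$ and the sets $D_{v'}$ over the nonempty proper prefixes $v'$ of $v$. This set is the same for $v$ and $v+1$. The sets $D_{v'}$ of proper descendants $v'$ of $v$ lie in $X_v$. Hence, for every leaf $h$ below $v$,
\begin{equation}\label{e:sand}
A\cup D_v\subseteq P_h\subseteq\conv(A\cup D_v\cup X_v).
\end{equation}

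Suppose $\{\psi\ge0\}$ splits $v$, with $\psi$ affine. By \eqref{e:sand}, $\psi\ge0$ on $A\cup D_v$, and $\psi(z)<0$ for some $z\in X_v$. By \eqref{e:mix}, $\psi>0$ on $X_{v+1}\cup D_{v+1}$. Applying \eqref{e:sand} to $v+1$ shows that the halfspace is safe for $v+1$. \qed

\subsection{Proof of Lemma~\ref{l:adv}}\label{p:adv}

Fix an $\eps$-accurate protocol with $K$ slots. Call the $n$ decision agents the \emph{core}, and give each the set $\Omega$. For each leaf $h$, create a \emph{group} of $N$ monitors, one in each coalition, all holding $P_h$. The \emph{instance} $v$ consists of the core and the groups of the leaves below $v$. Its feasible set $\Delta_v$ contains $Z$, so Assumption~\ref{a:slater} holds.

A \emph{meeting with $h$} is a step at which the core and group $h$ form a complete graph and all other monitors are isolated. We maintain the invariant that the halfspaces of each group $h$ contain $P_h$. A meeting with $h$ is \emph{clean} if all halfspaces of the core contain $P_h$ beforehand. By Definition~\ref{d:prot}, a clean meeting preserves the invariant, and all core halfspaces still contain $P_h$ afterwards.

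\emph{Claim.} Let $v$ have length $d-k$, and let $h_0$ be any leaf below $v$. Start from any state that satisfies the invariant and in which all core halfspaces are safe for $v$. Then there is a finite sequence of clean meetings with leaves below $v$, beginning with $h_0$, such that:
\begin{enumerate}
\item[(i)] after one of these meetings, the joint action is an $\eps$-solution for $P_{h_0}$;
\item[(ii)] at the end, at least $k$ core slots hold halfspaces that split $v$.
\end{enumerate}

We use induction on $k$. Groups outside the instance $v$ stay isolated and have no effect on it.

If $k=0$, then $v=h_0$. Repeating the meeting with $h_0$ forever is an execution of the instance $h_0$ covered by Definition~\ref{d:acc}. Thus (i) holds after finitely many meetings, and (ii) is vacuous.

Let $k\ge1$. We visit the children of $v$ in cyclic order, applying the claim to each. The first visit is to the child $w$ above $h_0$, with starting leaf $h_0$. This ensures (i).

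After a visit to a child $w$, all core halfspaces contain the polytope of the last leaf met. Each of them therefore either is safe for $v$ or splits $v$. If at least $k$ slots split $v$, we stop.

Otherwise at most $k-1$ slots split $v$. By induction, at least $k-1$ slots split $w$, and these also split $v$. So every halfspace of the core that splits $v$ splits $w$, and by Lemma~\ref{l:geo} it is safe for $w+1$. The others are safe for $v$, hence also for $w+1$. We may therefore visit $w+1$ next, with any starting leaf. On successive visits to a given child, we choose its leaves in rotation as starting leaves.

Suppose this process never stops. Then every leaf below $v$ is a starting leaf infinitely often, so the execution satisfies Assumption~\ref{a:graph} for the instance $v$. Its initial halfspaces all contain $\Delta_v$. Hence $x(t)$ is an $\eps$-solution for $\Delta_v$ for all large $t$. By (i), for every $h$ below $v$, it is also an $\eps$-solution for $P_h$ infinitely often. This contradicts the hypothesis of the lemma, and the claim follows.

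Apply the claim to the root, with all slots initially equal to $\R^M$. The core has $nK$ slots, so $nK\ge d$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}\label{p:lower}

\emph{Step 1: The points.} Take $b=9$ and $\alpha=2/3$. The depth $d$ and a number $\lambda$ will be chosen below, with
\begin{equation}\label{e:lam}
0<\lambda\le\tfrac12,\qquad\lambda\ge1920\,\mu/L .
\end{equation}
For $1\le l\le d+1$, put $W_l=(1-\lambda)^{l-1}/16$. Define positive weights by $w_l^2=\lambda W_l$ for $l\le d$ and $w_{d+1}^2=W_{d+1}$. Then $\sum_{j\ge l}w_j^2=W_l$ and $w_1\ge\dots\ge w_d$.

Let $\chi=\lambda/60$. By Lemma~\ref{l:orth}, assign unit vectors $\zeta_v\in\R^m$ to the nodes, with $m=O(d/\lambda^2)$ and $|\zeta_v^T\zeta_{v'}|\le\chi$ for $v\ne v'$. The action space is the orthogonal sum of a line, spanned by a unit vector $\nu$, and $d+1$ copies of $\R^9\otimes\R^m$. Thus $M=O(d^2/\lambda^2)$.

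Let $(e_i)_{i\in\mathbb Z_9}$ be the standard basis of $\R^9$. For a leaf $h=h_1\cdots h_d$, let $h_{<l}$ be its prefix of length $l-1$, and set $h_{d+1}=0$. Define
\[
x_h=0\oplus\bigoplus_{l=1}^{d+1}w_l\,e_{h_l}\otimes\zeta_{h_{<l}} .
\]
Then $\|x_h\|=1/4$. Let $Z$ be a polytope lying between the balls of radii $1/8$ and $1/4$ about $\nu/2$.

\emph{Step 2: The game.} On $\mathbb Z_9$, let $\tau(0)=0$, $\tau(j)=1$ for $j=1,\dots,4$, and $\tau(j)=-1$ for $j=5,\dots,8$. The matrix $S$ with $e_j^TSe_i=\tau(j-i)$ is skew-symmetric, and $\|S\|\le8$. Let $J$ act as $S\otimes I$ on each copy, with $J\nu=0$. Put $\beta=L/16$ and
\[
F(x)=2L\nu+\mu x+\beta Jx .
\]
This map is $\mu$-monotone and $L$-Lipschitz.

By the real normal form of a skew-symmetric matrix, an orthogonal change of coordinates gives $J=\left[\begin{smallmatrix}0&Y\\-Y^T&0\end{smallmatrix}\right]$. In these coordinates, $F$ is the pseudo-gradient of
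\begin{align*}
f_1&=\tfrac\mu2\|x_1\|^2+\beta x_1^TYx_2+2L\nu_1^Tx_1,\\
f_2&=\tfrac\mu2\|x_2\|^2-\beta x_1^TYx_2+2L\nu_2^Tx_2 .
\end{align*}

\emph{Step 3: Verification of (C1).} For $z\in Z$, we have $\nu^T(z-x_h)\ge1/4$ and $\|z-x_h\|\le1$. Also $\|F(x_h)-2L\nu\|\le L/4$. Hence
\begin{equation}\label{e:Z}
s(x_h,z)\ge L/4\quad\text{for }z\in Z .
\end{equation}

Let leaves $g,h$ first differ in letter $l$. In $x_g^TJx_h$, the copies before $l$ contribute zero, and copy $l$ contributes $w_l^2\tau(g_l-h_l)$. The later copies contribute at most $\chi W_l$ in absolute value. The same decomposition gives
\begin{equation}\label{e:dist}
x_h^T(x_g-x_h)\ge-2W_l,\qquad\|x_g-x_h\|^2\ge W_l .
\end{equation}
By \eqref{e:lam}, $(\beta\chi+2\mu)W_l\le\beta w_l^2/30$. Therefore
\[
s(x_h,x_g)\ge\beta w_l^2\big(\tau(g_l-h_l)-\tfrac1{30}\big).
\]

Now let $v$ be the prefix of $h$ of length $l\ge1$. On $X_{v+1},\dots,X_{v+4}$, we have $s(x_h,\cdot)\ge\beta w_l^2(1-\frac1{30})$. On every other $X_{v+j}$, we have $s(x_h,\cdot)\ge-\beta w_l^2(1+\frac1{30})$. This includes $X_v$, because $w_1,\dots,w_d$ decrease.

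Consider a convex combination of these nine sets that puts weight at least $130/243$ on $X_{v+1},\dots,X_{v+4}$. At each of its points,
\begin{equation}\label{e:margin}
s(x_h,\cdot)\ge\beta w_l^2\big(\tfrac{17}{243}-\tfrac1{30}\big)\ge\beta w_l^2/30 .
\end{equation}
In each $D_v^m$, this weight is at least $\alpha-\alpha^5=130/243$. In each $D_{v+1}^m$, it is at least $1-\alpha^4=195/243$. Thus \eqref{e:margin} holds on $D_v$, $D_{v+1}$ and $X_{v+1}$. Together with \eqref{e:Z}, this proves (C1).

\emph{Step 4: The case $\mu>0$.} Take $\mu=L/\kappa$, $\lambda=1920/\kappa$, and $d=\lceil\lambda^{-1}\ln(1/(16\eps))\rceil$. Since $1-\lambda\ge e^{-2\lambda}$,
\[
W_d\ge e^{-2\lambda(d-1)}/16>16\eps^2 .
\]
So \eqref{e:dist} gives (C2). Lemma~\ref{l:adv} with $n=2$ proves part 1.

\emph{Step 5: The case $\mu=0$.} Take $d=\lceil2\cdot10^{-6}/\eps\rceil$ and $\lambda=1/(2d)$. Then $d\eps\le3\cdot10^{-6}$ and $w_d^2\ge1/(64d)$.

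Given a non-leaf node $u$, choose a child $v$, a leaf $h$ below $v$, and a leaf $g$ below $v+1$. With $A$ as in \eqref{e:sand},
\[
\Delta_u\subseteq P_g\subseteq\conv(A\cup D_{v+1}\cup X_{v+1}).
\]
The set $A$ consists of $Z$ and sets $D_{v'}$ for prefixes $v'$ of $h$. Hence \eqref{e:Z} and \eqref{e:margin} show that, on $\Delta_u$,
\[
s(x_h,\cdot)\ge\frac{\beta w_d^2}{30}\ge\frac{L}{30720\,d}>6L\eps .
\]

Suppose a point is an $\eps$-solution for both $P_h$ and $\Delta_u$. Then there are $x'\in P_h$ and $x''\in\Delta_u$ with $\|x'-x''\|\le2\eps$. Taking $z=x_h$ in \eqref{e:gap} gives $s(x_h,x')\le L\eps$. Since $\|F(x_h)\|\le9L/4$, we obtain $s(x_h,x'')\le5.5L\eps$, a contradiction. Lemma~\ref{l:adv} now proves part 2. \qed

\subsection{Proof of Theorem~\ref{t:dich}}\label{p:dich}

\emph{Proof of 1).} We construct a ranking function. The map $F$ has a unique zero $x^0$. Write $x=x^0+e^\rho\xi$ with $\|\xi\|=1$. Then $F(x)^T\xi\ge\mu e^\rho$ and $\|F(x)\|\le Le^\rho$. A curve is orthogonal to $F$ exactly when
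\begin{equation}\label{e:lift}
\dot\rho=-\frac{F(x)^T\dot\xi}{F(x)^T\xi},
\end{equation}
and then $|\dot\rho|\le\kappa\|\dot\xi\|$. Hence every piecewise smooth path on the unit sphere has a unique lift satisfying \eqref{e:lift} from any initial $\rho$, defined along the whole path.

By the Frobenius theorem \cite[Ch.~19]{lee}, integrability implies that $\R^M\setminus\{x^0\}$ is foliated by connected hypersurfaces orthogonal to $F$. The radial projection of each hypersurface to the sphere is a local diffeomorphism. It has the path-lifting property by \eqref{e:lift}, so it is a covering. The sphere is simply connected because $M\ge3$. Thus each hypersurface meets each ray from $x^0$ exactly once.

Fix a ray. Let $U(x)$ be the distance from $x^0$ at which the hypersurface through $x$ meets it. This value is obtained by solving the scalar equation \eqref{e:lift}, so $U$ is smooth away from $x^0$ and $\partial U/\partial\rho>0$. Since $U$ is constant on the hypersurfaces, $\nabla U$ is a positive multiple of $F$. Also $U(x)\le e^{\pi\kappa}\|x-x^0\|$, so setting $U(x^0)=0$ makes $U$ continuous.

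Let $x'\ne x$ and $F(x)^T(x'-x)\ge0$. Strong monotonicity gives $F(x+t(x'-x))^T(x'-x)>0$ for $0<t\le1$. Hence $U$ increases strictly along this segment. So $U$ is a ranking function, and Theorem~\ref{t:one} applies.

\emph{Proof of 2).} The upper bound is Theorem~\ref{t:upper}. For the lower bound, take $R$ large enough that integrability fails at an interior point $\bar x$ of $\Omega$ with $F(\bar x)\ne0$, and rescale to $R=1$.

Choose a small cube $Z\subseteq\Omega$ on which $s(\bar x,\cdot)>0$, and let $\sigma_0$ be its half-side. By continuity, there are a closed ball $V\subseteq\Omega$ about $\bar x$ and a number $\tau_0>0$ such that, for every $x\in V$:
\begin{itemize}
\item $F(x)\ne0$, and $s(x,\cdot)\ge0$ on $Z$;
\item there are orthonormal $u,w\perp F(x)$ with $\frac12w^T(\mathcal JF(x)-\mathcal JF(x)^T)u\ge\tau_0$.
\end{itemize}

\emph{Step 1: Small cycles.} Choose an even $b\ge4$ so large that $\vartheta=2\pi/b$ satisfies
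\[
2c:=\tau_0\sin\vartheta-L\vartheta^2/2>0 .
\]
Note that $c\le L$. For $x\in V$, put $q(z)=z^T\mathcal JF(x)z$ and $z_j=u\cos j\vartheta+w\sin j\vartheta$. For $r>0$ and $j\in\mathbb Z_b$, define
\begin{equation}\label{e:cyc}
y_j=x+rz_j-\frac{r^2q(z_j)}{2\|F(x)\|^2}F(x).
\end{equation}
Uniformly on $V$, we have $F(y_j)=F(x)+r\mathcal JF(x)z_j+o(r)$. Let $E$ be the skew-symmetric part of $\mathcal JF(x)$. The last term of \eqref{e:cyc} cancels the differences $q(z_{j+1})-q(z_j)$ produced by the symmetric part, leaving
\[
s(y_j,y_{j+1})=r^2\big[z_{j+1}^TEz_j-\tfrac12q(z_{j+1}-z_j)\big]+o(r^2).
\]
Here $z_{j+1}^TEz_j=(w^TEu)\sin\vartheta$, so the bracket is at least $2c$. Hence there is $r_0>0$ such that, for all $x\in V$ and $r\le r_0$,
\begin{equation}\label{e:cycprop}
\begin{gathered}
\|y_j-x\|\le2r,\qquad|s(x,y_j)|\le Lr^2/2,\\
s(y_j,y_{j+1})\ge cr^2,\qquad\|y_0-y_{b/2}\|\ge2r .
\end{gathered}
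\end{equation}
Decrease $r_0$ so that the radius of $V$ is at least $4r_0$.

\emph{Step 2: Nesting the cycles.} Set $\alpha=c/(352L)$. Place the root at $\bar x$. If a node $v$ of length $l<d$ has been placed at $x_v$, place its children at the points \eqref{e:cyc} with $x=x_v$ and $r=r_0\alpha^l$. All descendants of $v$ lie within $4r$ of $x_v$. In particular, all nodes lie in $V$.

We use the identity
\[
s(x,y)=s(x,x')+s(x',y)+(F(x)-F(x'))^T(y-x').
\]
Take $x=x_v$, let $x'$ be a child, and argue by induction from the leaves. Since $\frac12+6\alpha^2+8\alpha\le6$, this gives the first of the bounds
\begin{equation}\label{e:near}
|s(x_v,y)|\le6Lr^2,\qquad|s(y,y')|\le44Lr^2 ,
\end{equation}
for all points $y,y'$ placed in the subtree of $v$. The second follows from
\[
s(y,y')=s(x_v,y')-s(x_v,y)+(F(y)-F(x_v))^T(y'-y).
\]

\emph{Step 3: Verification of (C1) and (C2).} Let $v$ be a child of a node whose cycle has radius $r$. Let $h$ be a leaf below $v$, and $g$ a leaf below $v+1$. Then
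\begin{align*}
&s(x_h,x_g)-s(x_v,x_{v+1})\\
&\quad=(F(x_h)-F(x_v))^T(x_g-x_h)\\
&\qquad+(F(x_v)-F(x_{v+1}))^T(x_g-x_{v+1})\\
&\qquad+s(x_{v+1},x_g)-s(x_v,x_h).
\end{align*}
Its absolute value is at most $(32\alpha+16\alpha+12\alpha^2)Lr^2\le cr^2/2$. By \eqref{e:cycprop}, $s(x_h,\cdot)\ge cr^2/2$ on $X_{v+1}$. By \eqref{e:near}, $s(x_h,\cdot)$ is at least $-44L\alpha^2r^2$ on $X_v$, and at least $-44Lr^2$ on every $X_{v+j}$.

In \eqref{e:D}, the term of index $1$ has weight at least $\alpha/2$, and the later terms have total weight at most $\alpha^2$. Therefore, on $D_v$,
\[
s(x_h,\cdot)\ge r^2\big(c\alpha/4-88L\alpha^2\big)=0 .
\]
Since $s(x_h,\cdot)\ge0$ on $Z$ as well, (C1) holds.

Leaves below opposite children of a node are at distance at least $2r-8\alpha r\ge r$. Thus (C2) holds whenever $r_0\alpha^{d-1}>4\eps$. For $\eps<r_0/4$, Lemma~\ref{l:adv} gives
\[
K^*(\eps)\ge\frac{\ln(r_0/(4\eps))}{n\ln(1/\alpha)} .
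\]
A protocol that converges to the exact VE is $\eps$-accurate for every $\eps>0$, so it cannot have finitely many slots.

\emph{The affine case.} If $F(x)=Qx+c$, then $Q$ is invertible, so every hyperplane through the origin occurs as $F(x)^\perp$. For $M\ge3$, any two vectors lie in such a hyperplane. Hence $F$ is integrable wherever it is nonzero exactly when $Q-Q^T=0$. \qed

\end{document}
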